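# Exact Welfare Bounds for a Scalar-Parameterized Two-Sided Market

Claude

*Autonomous unpublished manuscript*

## Abstract

Ndrio, Alshehri and Bose (2020) analyzed a uniform-price market in which consumers with concave utilities and suppliers with convex costs each submit one number. Suppliers have a common capacity, consumers have a common minimum demand, and no supplier is pivotal. They stated a lower bound $aU^*-bC^*$ on welfare at a pure Nash equilibrium, where $U^*$ and $C^*$ are the efficient aggregate utility and cost and $a=3/4$, and they left its tightness open. For every choice of the parameters of their model, we determine in closed form all pairs $a,b\ge0$ for which such a bound holds. Without minimum demand, their coefficient $3/4$ can be strictly increased in every finite market. With minimum demand, their bound can fail, and we give the exact threshold and a sharp replacement. For markets without minimum demand, we also find the worst-case ratio of equilibrium to optimal welfare as a function of $C^*/U^*$.

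## 1 Introduction

In electricity markets with price-responsive customers, both buyers and sellers can move the price. A market manager who collects one number from each participant has a simple mechanism, but it leaves consumers free to understate their demand and suppliers free to withhold capacity. This paper asks: *Exactly how much welfare does such a mechanism guarantee when both sides act strategically?*

One-sided markets are well understood. For fixed supply, Johari and Tsitsiklis (2004) proved that the mechanism of Kelly (1997) retains $3/4$ of the optimal utility. Johari et al. (2005) treated elastic, non-strategic supply. For fixed demand, Johari and Tsitsiklis (2011) bounded the equilibrium production cost. Xu et al. (2016) added capacities, and Lin and Bitar (2017) added a network.

With both sides strategic, Neumayer (2007) showed that natural extensions of these mechanisms can lose almost all welfare. Kuleshov and Vetta (2010) obtained a tight ratio of about $0.5887$ without minimum demand, for a restricted class of costs with convex marginals. Alawad et al. (2023) studied a variant for prosumers.

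The closest work is Ndrio et al. (2020), which allows general convex costs, $N$ suppliers of capacity $\kappa_0$, and $M$ consumers with minimum demand $d_0$. With $\zeta=N\kappa_0-Md_0>\kappa_0$, their Theorem 3 states that equilibrium welfare satisfies
$$
\mathbb S^{\rm NE}\ \ge\ \frac34\,U^*-\frac{\zeta}{\zeta-\kappa_0}\,C^*. \tag{1}
$$
They leave the computation of a tighter bound to future work.

Under the same assumptions, we find every valid inequality of this form with nonnegative coefficients (Theorem 1). One of them is
$$
\mathbb S^{\rm NE}\ \ge\ \Big(1-\big(\sqrt{L(L+1)}-L\big)^2\Big)U^*-\frac{\zeta+d_0}{\zeta-\kappa_0}\,C^*,\qquad L:=M+N-1. \tag{2}
$$
Its first coefficient exceeds $3/4$, and neither coefficient can be improved with the other held fixed. For $d_0=0$, it strictly improves (1). For $d_0>0$, we show that (1) holds exactly when $d_0/\zeta$ is at most an explicit threshold.

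Bounds such as (1) and (2) become negative when $C^*$ is close to $U^*$. For $d_0=0$, Theorem 2 gives the best possible guarantee at each value of $C^*/U^*$ in $(0,1)$, and this guarantee is positive.

Our extremal markets use two known devices. The first is linear utilities with one large consumer and several equal small ones (Johari and Tsitsiklis 2004). The second is costs that are almost zero up to a threshold and linear afterwards (as in Johari and Tsitsiklis 2011). The main new work is to show that shifting output between suppliers imposes only a lower limit on $b$, and that the dependence on the number of suppliers who underproduce reduces to two endpoint cases.

Sections 2–4 recall the model, the efficient benchmark and the equilibrium conditions. Section 5 states the results, Section 6 gives examples, and Section 7 concludes. Proofs are in the Appendix.

*Notation:* We write $t_+=\max\{t,0\}$, $m=M-1$ and $n=N-1$. Nash equilibria are in pure strategies.

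## 2 The Market Model

We use the model of Ndrio et al. (2020). There are $M\ge1$ consumers, indexed by $i$, and $N$ suppliers, indexed by $j$. Given $d_0\ge0$ and $\kappa_0>0$, an allocation $(\mathbf d,\mathbf s)$ is *feasible* if
$$
d_i\ge d_0,\qquad 0\le s_j\le\kappa_0,\qquad \sum_i d_i=\sum_j s_j .
$$
Its welfare is $\mathbb S(\mathbf d,\mathbf s)=\sum_iU_i(d_i)-\sum_jC_j(s_j)$. Put $D=Md_0$ and $\zeta=N\kappa_0-D$.

**Assumption 1.** Each $U_i$ is concave, strictly increasing and continuously differentiable on $[d_0,\infty)$, with $U_i(d_0)=0$. Each $C_j$ is convex, strictly increasing and continuously differentiable on $[0,\infty)$, and vanishes on $(-\infty,0]$.

**Assumption 2.** No supplier is pivotal: $(N-1)\kappa_0>D$. Equivalently, $\zeta>\kappa_0$. In particular, $N\ge2$.

Participants submit numbers $\theta_d^i,\theta_s^j\ge0$. The price and quantities are
$$
p=\frac{\sum_i\theta_d^i+\sum_j\theta_s^j}{\zeta},\qquad d_i=d_0+\frac{\theta_d^i}{p},\qquad s_j=\kappa_0-\frac{\theta_s^j}{p},
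$$
with the convention $0/0=0$. The payoffs are $U_i(d_i)-pd_i$ and $ps_j-C_j(s_j)$.

## 3 Perfect Competition

A feasible allocation is *efficient* if it maximizes welfare. For an efficient allocation $(\mathbf d^*,\mathbf s^*)$, write
$$
U^*=\sum_iU_i(d_i^*),\qquad C^*=\sum_jC_j(s_j^*),\qquad \mathbb S^*=U^*-C^*.
$$
A price $\lambda$ *supports* a feasible allocation if each $d_i$ maximizes $U_i(d)-\lambda d$ over $d\ge d_0$ and each $s_j$ maximizes $\lambda s-C_j(s)$ over $[0,\kappa_0]$. Summing these conditions shows that a supported allocation is efficient.

## 4 Strategic Suppliers and Demanders

Let $x_i=d_i-d_0$ be consumer $i$'s elastic consumption, and let $z_j=\kappa_0-s_j$ be supplier $j$'s withheld capacity. When $p>0$, these *shares* sum to $\zeta$. Define
$$
u(x)=\frac{\zeta+d_0}{\zeta-x},\qquad c(z)=\frac{\zeta-\kappa_0}{\zeta-z}.
$$
Note that $u\ge1$ on $[0,\zeta)$ and $c\le1$ on $[0,\kappa_0]$. The following conditions are due to Ndrio et al. (2020), who use them to establish that an equilibrium exists. We include a short proof.

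**Lemma 1.** *Suppose Assumptions 1–2 hold. A bid profile is a Nash equilibrium if and only if $p>0$, its allocation is feasible with all $x_i<\zeta$, and*
$$
\begin{aligned}
&U_i'(d_i)\le p\,u(x_i),\quad\text{with equality if }x_i>0,\\
&C_j'(s_j)\le p\,c(z_j)\ \text{ if }s_j>0,\qquad C_j'(s_j)\ge p\,c(z_j)\ \text{ if }s_j<\kappa_0 .
\end{aligned}\tag{3}
$$

We write $\mathbb S^{\rm NE}$ for the welfare at a Nash equilibrium.

## 5 Efficiency Loss and Price Markups

Fix $(M,N,d_0,\kappa_0)$. Call a pair $a,b\ge0$ *valid* if
$$
\mathbb S^{\rm NE}\ge aU^*-bC^*
$$
for all functions satisfying Assumption 1, all Nash equilibria and all efficient allocations.

The valid pairs are described by one auxiliary function. For $\beta>0$, let
$$
R_k(x,y,z)=x+(1-x)\Big[\frac{my}{1-y}+\frac{\beta kz}{1-z}\Big].
$$
For an integer $k\ge1$ and $0<w\le1$ with $w<k$, let
$$
\psi_{k,w}(\beta)=\frac1w\min\big\{R_k(x,y,z):\ x,y,z\ge0,\ \ y<1,\ \ x+my+kz=w\big\}.
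$$
When $m=0$ we set $y=0$. The function $\psi_{k,w}$ is nondecreasing, and the point $(w,0,0)$ shows that it is at most $1$.

**Lemma 2.** *If $\beta\le(1-w/k)^2/(1+w-w^2/k)$, then $\psi_{k,w}(\beta)=\beta/(1-w/k)$. Otherwise,*
$$
\psi_{k,w}(\beta)=\frac1w\Big(1-\big[(1-w)\sqrt\tau+m(\sqrt\tau-1)_++k(\sqrt\tau-\sqrt\beta)_+\big]^2\Big),
$$
*where $\tau$ is the unique positive root of the piecewise linear equation*
$$
(1-w)\tau+m(\tau-1)_++k(\tau-\beta)_+=1. \tag{4}
$$
*In both cases there is a minimizer with $y\le x<1$.*

Solving (4) for $\Psi:=\psi_{N,1}$ gives
$$
\Psi(\beta)=\begin{cases}
\beta N/n, & \beta\le \frac{n^2}{N(2N-1)},\\[3pt]
1-N^2\big(\sqrt{\beta+1/N}-\sqrt\beta\big)^2, & \frac{n^2}{N(2N-1)}\le\beta\le1-\frac1N,\\[3pt]
1-\big(\sqrt{L(M+N\beta)}-m-N\sqrt\beta\big)^2, & 1-\frac1N\le\beta\le1+\frac1m,\\[3pt]
1-\big(\sqrt{mM}-m\big)^2, & \beta\ge1+\frac1m .
\end{cases}\tag{5}
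$$
For $m=0$, read $1/m=\infty$. We can now state the main result.

**Theorem 1.** *Suppose Assumption 2 holds, and let $a,b\ge0$. Define*
$$
b_0=1+\frac{\min\{\kappa_0,D\}}{\zeta-\kappa_0},\qquad \beta=b\,\frac{\zeta-\kappa_0}{\zeta+d_0},\qquad \omega=\frac{\kappa_0-D}{\zeta}.
$$

*(i) If $b\ge b_0$, then $(a,b)$ is valid if and only if*
$$
a\le a^*(b):=\begin{cases}\Psi(\beta), & D=0,\\ \min\{\Psi(\beta),\ \psi_{1,\omega}(\beta)\}, & 0<D<\kappa_0,\\ \min\{\Psi(\beta),\ \beta\}, & D\ge\kappa_0 .\end{cases}
$$

*(ii) If $d_0>0$ and $b<b_0$, then $(a,b)$ is not valid.*

*(iii) If $d_0=0$ and $b\le b_0=1$, then $(a,b)$ is valid if and only if*
$$
a\le a^*(b):=t(2-t),\qquad\text{where } t=\sqrt{n(n+b)}-n .
$$

The two definitions of $a^*$ agree when $d_0=0$ and $b=1$. The number $b_0$ is the cost bound of Xu et al. (2016) for inelastic demand. The proof shows that a valid inequality remains true when the efficient allocation is replaced by any feasible one.

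**Corollary 1.** *Suppose Assumption 2 holds.*

*(a) The pair in (2) is valid. It ceases to be valid if $a$ is increased or $b$ is decreased.*

*(b) The pair in (1) is valid if and only if*
$$
\frac{\zeta}{\zeta+d_0}\ \ge\ \Big(1-\frac{1}{2N+2\sqrt{NL}}\Big)^2. \tag{6}
$$

Without minimum demand, optimizing over $b$ extracts all the information contained in $U^*$ and $C^*$.

**Theorem 2.** *Suppose Assumptions 1–2 hold and $d_0=0$. For $r\in(0,1)$, let $\Phi(r)=\sup_{b\ge0}\{a^*(b)-br\}$. Then $\Phi(r)>0$, and whenever $\mathbb S^*>0$,*
$$
\mathbb S^{\rm NE}\ge\Phi(C^*/U^*)\,U^* .
$$
*For every $r\in(0,1)$, there is a sequence of markets with the given $M,N,\kappa_0$ along which $C^*/U^*\to r$ and $\mathbb S^{\rm NE}/U^*\to\Phi(r)$. If $r=C^*/U^*$ is at least $r_1:=\sqrt{nN}-n$, and in particular if $r\ge1/2$, the bound reads*
$$
\frac{\mathbb S^{\rm NE}}{\mathbb S^*}\ \ge\ \frac{(N-1)(1-r)}{N-1+r}, \tag{7}
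$$
*and linear utilities and costs attain it.*

Thus, for $d_0=0$, an almost total loss of welfare requires production costs to absorb almost all of the utility. Theorem 2 needs no convexity of marginal costs. It complements the result of Kuleshov and Vetta (2010) but does not imply their constant.

Finally, consider the Lerner index $\mathsf{LI}=1-\max_jC_j'(s_j)/p$. Ndrio et al. (2020) state that $\mathsf{LI}\le\kappa_0/\zeta$. This can be sharpened when some capacity is unused, and it can fail otherwise.

**Proposition 1.** *Suppose Assumptions 1–2 hold, and let $Q$ be the total output at a Nash equilibrium. If $Q<N\kappa_0$, then*
$$
\mathsf{LI}\le\frac{Q}{N(\zeta-\kappa_0)+Q}<\frac{\kappa_0}{\zeta}.
$$
*The first inequality is an equality if all suppliers produce the same positive amount. If $M\ge2$, there are markets with $Q=N\kappa_0$ and $\mathsf{LI}$ arbitrarily close to $1$.*

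## 6 Illustrative Examples

The following market violates (1). Take $M=1$, $N=8$, $\kappa_0=1$ and $d_0=6$, so that $\zeta=2$. Let $U(d)=28(d-6)$ and $C_j(s)=4s$. The bids $\theta_d=0$ and $\theta_s^j=7/4$ give $p=7$, $d=6$ and $s_j=3/4$. Conditions (3) hold with equality, and $\mathbb S^{\rm NE}=-24$. The efficient allocation uses all capacity, so $U^*=56$ and $C^*=32$. The right side of (1) equals $-22$.

The derivation of (1) compares a consumer's equilibrium utility $U_i(d_i)$ with $(d_i/d_i^*)U_i(d_i^*)$. Concavity justifies this comparison when $d_0=0$. In the example, the two quantities are $0$ and $42$.

Next, take $M=5$, $N=6$ and $d_0=1$, as in the experiments of Ndrio et al. (2020). At the cost coefficient of (1), Theorem 1 gives the following best utility coefficients.

| $\kappa_0$ | $1.1$ | $2$ | $5$ | $\to\infty$ |
|---|---|---|---|---|
| $a^*$ | $0.615$ | $0.738$ | $0.756$ | $0.762$ |

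By (6), the value $3/4$ is crossed at $\kappa_0\approx3.00$.

## 7 Conclusion

For equal capacities, equal minimum demands and no pivotal supplier, we determined all welfare bounds $aU^*-bC^*$ with $a,b\ge0$. For $d_0=0$, their envelope is the exact worst-case welfare curve. We have not determined that nonlinear curve for $d_0>0$, nor the valid pairs for unequal capacities or minimum demands.

## A Proof of Lemma 1

If all bids are zero, a consumer gains by making a small positive bid. If exactly one bid is positive, its owner is a net buyer; for a supplier this follows from $\zeta>\kappa_0$. Halving that bid keeps the allocation and lowers the payment. Hence every equilibrium has at least two positive bids. This is equivalent to $p>0$ with every share below $\zeta$.

At such a profile, let $\Theta>0$ be the sum of a given participant's opponents' bids. Choosing a bid is equivalent to choosing a share $v\in[0,\zeta)$, at the price $\Theta/(\zeta-v)$. The payoffs of a consumer and a supplier become
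$$
U_i(d_0+v)-\Theta\frac{d_0+v}{\zeta-v},\qquad \Theta\frac{\kappa_0-v}{\zeta-v}-C_j(\kappa_0-v).
$$
A supplier earns zero at $v=\kappa_0$ and a negative amount at $v>\kappa_0$, so her best responses lie in $[0,\kappa_0]$. Both payoffs are concave, with derivatives $U_i'-p\,u(v)$ and $C_j'-p\,c(v)$. Their optimality conditions are (3). ∎

## B Proof of Lemma 2

Let $G(y,z)$ denote the bracket in $R_k$. For any $\tau>0$, the convex function $G(y,z)-\tau(my+kz)$ is minimized over $[0,1)^2$ at
$$
y_\tau=(1-\tau^{-1/2})_+,\qquad z_\tau=(1-\sqrt{\beta/\tau})_+,
$$
where we set $y_\tau=0$ if $m=0$. Put $v_\tau=my_\tau+kz_\tau$ and $G_\tau=G(y_\tau,z_\tau)$. Substitution gives $G_\tau+\tau v_\tau=m(\tau-1)_++k(\tau-\beta)_+$.

Every admissible triple, with $v=my+kz\le w$, therefore satisfies
$$
R_k(x,y,z)\ge P(v):=w-v+(1-w+v)\big(G_\tau+\tau(v-v_\tau)\big),
$$
with equality if $(y,z)=(y_\tau,z_\tau)$. The function $P$ is a convex quadratic, and $P'(v_\tau)=h(\tau)-1$, where $h$ is the left side of (4).

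Let $\bar\tau=\beta/(1-w/k)^2$. Then $kz_{\bar\tau}=w$ and
$$
h(\bar\tau)=\bar\tau(1+w-w^2/k)+m(\bar\tau-1)_+ .
$$

In the first case of the lemma, $\bar\tau\le1$, so $v_{\bar\tau}=w$ and $h(\bar\tau)\le1$. With $\tau=\bar\tau$, the function $P$ is nonincreasing on $v\le w$. Hence $(0,0,w/k)$ is a minimizer, and it gives the stated value.

In the second case, $h(\bar\tau)>1$, so the root $\tau$ of (4) is below $\bar\tau$. For this $\tau$, the minimum of $P$ is at $v_\tau$. Put $x=w-v_\tau$. The equation $P'(v_\tau)=0$ reads $(1-x)\tau=1-G_\tau$.

If $\tau\le1$, then $y_\tau=0$ and $x=w-kz_\tau>0$. If $\tau>1$, then $1-x\le1/\tau\le1-y_\tau$. So $x\ge y_\tau\ge0$, and $(x,y_\tau,z_\tau)$ is an admissible minimizer. Also $x<1$, because (4) forces $v_\tau>0$ when $w=1$. The minimum equals
$$
x+(1-x)G_\tau=1-\tau(1-w+v_\tau)^2,
$$
which gives the stated formula. ∎

## C Proof of Theorem 1

In the rest of the Appendix, we choose units of quantity and money so that $\zeta=1$ and the equilibrium price is $1$. Write $\kappa=\kappa_0$, $A=1-\kappa$ and $H=1+d_0$. Then
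$$
u(x)=\frac H{1-x},\quad c(z)=\frac A{1-z},\quad \beta=\frac{bA}{H},\quad \omega=\kappa-D,\quad N\kappa=1+D .
$$
Steps 1–5 prove sufficiency, and Steps 6–8 prove necessity.

**Step 1. Linearizing at the Equilibrium.** Let $0\le a\le a^*(b)$, so that $a\le1$. Fix an equilibrium allocation $(\mathbf d,\mathbf s)$ and any feasible allocation $(\mathbf d',\mathbf s')$. Write $u_i=u(x_i)$, $c_j=c(z_j)$ and $x_i'=d_i'-d_0$. We must show that
$$
\Delta:=a\sum_iU_i(d_i')-b\sum_jC_j(s_j')-\mathbb S^{\rm NE}\le0 .
$$

By (3) and concavity, $U_i(d_i')\le U_i(d_i)+u_i(x_i'-x_i)$ and $U_i(d_i)\ge u_ix_i$. Both hold also when $x_i=0$. Therefore
$$
aU_i(d_i')-U_i(d_i)\le u_i(ax_i'-x_i). \tag{8}
$$

By (3) and convexity, $C_j(s)\ge C_j(s_j)+c_j(s-s_j)$ for all $s\in[0,\kappa]$. Taking $s=0$ gives $C_j(s_j)\le c_js_j$. Together with $C_j\ge0$, these yield
$$
C_j(s_j)-bC_j(s_j')\le\begin{cases}c_j\big[(s_j-s_j')_+-b(s_j'-s_j)_+\big], & b\ge1,\\ c_j(s_j-bs_j'), & b\le1.\end{cases}\tag{9}
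$$
Indeed, for $b\ge1$ the left side is at most both $C_j(s_j)-C_j(s_j')$ and $b$ times this difference. For $b\le1$, it equals $(1-b)C_j(s_j)+b(C_j(s_j)-C_j(s_j'))$.

Relabel so that $x:=x_1$ is the largest $x_i$. Put $q=\sum_ix_i$ and $W=\sum_iu_ix_i\ge q$.

**Step 2. Reducing the Comparison Allocation.** In Steps 2–4, assume $b\ge b_0$. Let $w=\sum_js_j'-D\in[0,1]$ and $T=\sum_j(s_j-s_j')_+$. By (8) and (9),
$$
\Delta\le V(\mathbf s'):=a\,u(x)\,w-W+\sum_jc_j\big[(s_j-s_j')_+-b(s_j'-s_j)_+\big].
$$
It suffices to prove $V\le0$ at a maximizer of $V$ over $\{\mathbf s'\in[0,\kappa]^N:w\ge0\}$.

Suppose first that $w=0$ there. Any supplier with $s_j'>s_j$ has $s_j<\min\{\kappa,D\}$, so $bc_j\ge b_0A/(A+s_j)\ge1$. Hence
$$
V\le-W+T-\sum_j(s_j'-s_j)_+=-W+q\le0 .
$$

Now suppose $w>0$. If $s_j<s_j'<\kappa$, then $s_j'$ can be moved in either direction. As $V$ is affine in $s_j'$ on $[s_j,\kappa]$, it is constant there, and we may raise $s_j'$ to $\kappa$. So we may assume that every supplier in $J=\{j:s_j'>s_j\}$ has $s_j'=\kappa$.

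Let $k=|J|$. Let $y\le x$ be the average of $x_2,\dots,x_M$, and let $z$ be the average of $z_j$ over $J$. Empty averages are zero. Then
$$
w\ge k\kappa-D,\qquad x+my+kz=w+T. \tag{10}
$$
Using $c_j\le1$ and the convexity of $v\mapsto v/(1-v)$, we obtain
$$
\frac{V}{u(x)}\le aw-F,\qquad F:=x+(1-x)\Big[\frac{my}{1-y}+\frac{\beta kz}{1-z}-\frac TH\Big].
$$
It remains to show that $F\ge a^*(b)\,w$.

**Step 3. Eliminating Transfers Between Suppliers.** We show that $F\ge R_k(\bar x,\bar y,\bar z)$ for some nonnegative triple with $\bar y\le\bar x$ and $\bar x+m\bar y+k\bar z=w$.

Put $\rho=\min\{1,\sqrt{bA}\}$, $\hat z=1-\rho$ and $\hat x=w-k\hat z$. We first claim that
$$
w\ge k(1-\rho^2),\quad\text{or equivalently}\quad \hat x\ge k\rho(1-\rho). \tag{11}
$$
This is clear if $k=0$ or $\rho=1$. Otherwise $1>\rho^2=bA\ge b_0A=1-(\kappa-D)_+$, so $1-\rho^2\le\kappa-D$. Then (10) gives $w\ge k(\kappa-D)\ge k(1-\rho^2)$.

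The convex function $g(v)=\beta v/(1-v)$ has $g'(\hat z)=1/H$ if $\rho<1$. If $\rho=1$, then $\hat z=0$ and $g'(0)\ge1/H$. In both cases $g'\ge1/H$ on $[\hat z,1)$, and
$$
g(v)\ge g(\hat z)+\frac{v-\hat z}{H}\ \text{ on }[0,1),\qquad g(\hat z)=\frac{\rho(1-\rho)}{H}. \tag{12}
$$

*Case $x\le\hat x$.* Lower $y$, and then $z$ if $y$ reaches zero, until $my+kz$ has fallen from $w-x+T$ to $w-x$. Since $w-x\ge k\hat z$, this is possible, and $z$ is lowered only within $[\hat z,1)$. Each unit decrease of $my+kz$ reduces $my/(1-y)+kg(z)$ by at least $1/H$. The total reduction is thus at least $T/H$, and the resulting triple has the required properties.

*Case $x>\hat x$.* Put $B=kg(\hat z)$, so that $HB\le\hat x$ by (11). By (10), (12) and $y/(1-y)\ge y/H$, the bracket in $F$ is at least $B-(x-\hat x)/H$. Since $R_k(\hat x,0,\hat z)=\hat x+(1-\hat x)B$,
$$
F-R_k(\hat x,0,\hat z)\ \ge\ \frac{x-\hat x}{H}\,\big(H-1+x-HB\big)\ \ge\ 0 .
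$$
So the triple $(\hat x,0,\hat z)$ has the required properties.

**Step 4. Concavity in the Size of the Trade.** Put $\xi=\bar x/w$, $\eta=\bar y/w$ and $\delta=k\bar z/w$. Then $\xi+m\eta+\delta=1$ and $\eta\le\min\{\xi,1/2\}$. For $v\in(0,1]$, define
$$
f(v)=\xi+m\eta\,\frac{1-\xi v}{1-\eta v}+\beta\delta\,\frac{(1-\xi v)(v+D)}{(1-\delta\kappa)v+D}.
$$
By (10), $k\le(w+D)/\kappa$, so $\bar z\ge\delta\kappa w/(w+D)$. Hence $R_k(\bar x,\bar y,\bar z)\ge wf(w)$.

The function $f$ is concave. Its first fraction equals $1-(\xi-\eta)v/(1-\eta v)$, which is concave and nonincreasing. By polynomial division, its second fraction is an affine function plus
$$
\frac{(1-\xi v_*)(v_*+D)}{(1-\delta\kappa)v+D},\qquad v_*=-\frac{D}{1-\delta\kappa}\le-D .
$$
The numerator is a nonpositive constant, so this term is concave too.

Since $1+D=N\kappa$, we have $f(1)=R_N(\xi,\eta,\delta/N)\ge\Psi(\beta)$. There are three cases.

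- If $k=0$ (so $\delta=0$) or $D=0$, then $f$ is nonincreasing. Thus $f(w)\ge\Psi(\beta)$.
- If $k\ge1$ and $0<D<\kappa$, then $w\in[\omega,1]$ by (10). Moreover, $f(\omega)=R_1(\xi\omega,\eta\omega,\delta\omega)/\omega\ge\psi_{1,\omega}(\beta)$. Concavity gives $f(w)\ge\min\{\Psi(\beta),\psi_{1,\omega}(\beta)\}$.
- If $D\ge\kappa$, then $f$ extends continuously to $0$, with $f(0)=1-\delta+\beta\delta\ge\min\{1,\beta\}$. Concavity and $\Psi\le1$ give $f(w)\ge\min\{\Psi(\beta),\beta\}$.

In each case $F\ge wf(w)\ge a^*(b)\,w$. This proves sufficiency in (i).

**Step 5. Sufficiency in (iii).** Here $H=1$ and $\kappa=1/N$. Put $t_j=Ns_j$, so that $c_j=n/(n+t_j)$. By (8), (9) and the balance of both allocations,
$$
\begin{aligned}
\Delta&\le\sum_j\big(a\,u(x)-bc_j\big)s_j'-\sum_i(u_i-1)x_i-\sum_j(1-c_j)s_j\\
&\le\frac1N\sum_j\Big[\Big(\frac a{1-x}-\frac{bn}{n+t_j}\Big)_+-\frac{x^2}{1-x}-\frac{t_j^2}{n+t_j}\Big].
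\end{aligned}
$$
A summand whose positive part vanishes is nonpositive. The others are also nonpositive, because $a\le2t-t^2$ and $bn=t^2+2nt$ give
$$
\frac{a-x^2}{1-x}\le2t-\frac{(x-t)^2}{1-x}\le2t+\frac{(t_j-t)^2}{n+t_j}=\frac{bn+t_j^2}{n+t_j}.
$$

**Step 6. The Extremal Markets.** For $\sigma>0$ and real $\ell\ge1$, let
$$
h_{\sigma,\ell}(s)=\begin{cases}(\sigma/\ell)(s/\sigma)^\ell, & 0\le s\le\sigma,\\ \sigma/\ell+s-\sigma, & s\ge\sigma,\end{cases}
$$
and let $h_{0,\ell}(s)=s$. Extended by zero to $s<0$, these are admissible costs. They have slope $1$ on $[\sigma,\infty)$.

Let $1\le k\le N$ with $w=k\kappa-D>0$. Take a nonnegative triple with $x+my+kz=w$ and $y\le x<1$, and put $\sigma=\kappa-z\ge0$. Define the market $\mathcal E_\ell(k;x,y,z)$ and an allocation as follows.

- Consumer 1 has linear utility of slope $u(x)$ and consumes $d_0+x$.
- The other consumers have linear utilities of slope $u(y)$ and consume $d_0+y$.
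- The first $k$ suppliers have cost $c(z)h_{\sigma,\ell}$ and produce $\sigma$.
- The other suppliers have linear costs of slope $2u(x)$ and produce nothing.

This allocation is feasible. By Lemma 1, bidding the shares is a Nash equilibrium with price $1$.

The price $u(x)$ supports the allocation in which the first $k$ suppliers produce $\kappa$, the others produce nothing, and consumer 1 receives all $w$ elastic units. Hence $U^*=w\,u(x)$ and $C^*=kc(z)(z+\sigma/\ell)$, and
$$
\mathbb S^{\rm NE}+bC^*=\frac{R_k(x,y,z)}{w}\,U^*+\frac{(b-1)kc(z)\sigma}{\ell}. \tag{13}
$$
Take the minimizer from Lemma 2 and let $\ell\to\infty$. Validity then forces $a\le\psi_{k,w}(\beta)$. The choice $k=N$ gives $a\le\Psi(\beta)$. If $D<\kappa$, the choice $k=1$ gives $a\le\psi_{1,\omega}(\beta)$.

For (iii), use the linear market $\mathcal E_1(N;t,0,(1-t)/N)$. It has
$$
U^*=\frac1{1-t},\qquad C^*=\frac n{n+t},\qquad \mathbb S^{\rm NE}=t\,(U^*-C^*). \tag{14}
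$$
Since $(b-t)n=t(n+t)$, we get $\mathbb S^{\rm NE}+bC^*=t(2-t)U^*$. This proves necessity in (iii).

**Step 7. Necessity of $a\le\beta$ When $D\ge\kappa$.** Fix a small $\varepsilon>0$, so that $\sigma=(D-\kappa+\varepsilon)/n$ lies in $(0,\kappa)$. Let every consumer have utility $H(d-d_0)$ and consume $d_0$. Let supplier 1 have cost $c(\varepsilon)h_{\kappa-\varepsilon,\ell}$ and produce $\kappa-\varepsilon$. Let the other suppliers produce $\sigma$, with cost $c(\kappa-\sigma)(\sigma/\ell)(s/\sigma)^\ell$ for all $s\ge0$. By Lemma 1 this is an equilibrium allocation, and $\mathbb S^{\rm NE}\to0$ as $\ell\to\infty$.

For large $\ell$, the price $H$ supports an allocation in which supplier 1 produces $\kappa$ and each other supplier produces
$$
\sigma_\ell=\sigma\big(H/c(\kappa-\sigma)\big)^{1/(\ell-1)}\in[\sigma,\kappa),
$$
at cost $H\sigma_\ell/\ell$. Since $\sigma_\ell\to\sigma$, we have $U^*\to H\varepsilon$ and $C^*\to c(\varepsilon)\varepsilon$. Validity forces $aH\le bA/(1-\varepsilon)$. Letting $\varepsilon\to0$ gives $a\le\beta$, which completes (i).

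**Step 8. Necessity of $b\ge b_0$ When $D>0$.** Let $\bar s=\min\{\kappa,D\}$ and $0<\varepsilon<\bar s$. Let suppliers 1 and 2 produce $\bar s-\varepsilon$ and $\varepsilon$, and let the remaining suppliers share $D-\bar s$. Assumption 2 makes this possible.

Give supplier 2 the cost $c_2s$, and every other supplier the cost $c_jh_{s_j,\ell}$, where $c_j=A/(A+s_j)$. Let every consumer have utility $(d-d_0)/\ell$ and consume $d_0$. By Lemma 1 this is an equilibrium allocation, and $\mathbb S^{\rm NE}=-c_2\varepsilon+O(1/\ell)$.

Moving supplier 2's output to supplier 1 shows that $\mathbb S^*\ge-c_1\varepsilon-O(1/\ell)$. Since $0\le U^*\le1/\ell$, it follows that $C^*\le c_1\varepsilon+O(1/\ell)$. Validity therefore forces $c_2\le bc_1$. Letting $\varepsilon\to0$ gives $b\ge(A+\bar s)/A=b_0$, which proves (ii). ∎

## D Proof of Corollary 1

Both cost coefficients are at least $b_0$, so Theorem 1(i) applies.

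We first bound $\psi_{1,\omega}$ when $0<D<\kappa$, in which case $\omega\le1/N\le1/2$. For $\beta\le1$, the bracket in $R_1$ is at least $\beta(\omega-x)$. Writing $\xi=x/\omega$, we get
$$
\psi_{1,\omega}(\beta)\ge\min_{0\le\xi\le1}\big\{\xi+\beta(1-\xi/2)(1-\xi)\big\}\ge\beta-\frac{(3\beta-2)^2}{8\beta}.
$$
In particular, $\psi_{1,\omega}(1)\ge7/8$ and $\psi_{1,\omega}(49/64)>3/4$.

Next, for $\beta\in[1-1/N,1]$, the minimizer defining $\Psi(\beta)$ has $x<1$ and $z>0$. Evaluating $R_N$ at this same point shows that
$$
\Psi(\beta')<\Psi(\beta)\quad\text{for all }0<\beta'<\beta. \tag{15}
$$

(a) Here $\beta=1$, and $\Psi(1)$ is the first coefficient in (2). The quantity $\sqrt{L(L+1)}-L$ increases to $1/2$, and $L\ge2$, so $3/4<\Psi(1)<4/5$. Thus $a^*=\Psi(1)$ in all three cases of Theorem 1(i). Validity is preserved when $b$ increases, so it suffices to exclude a slightly smaller $b$. This follows from (15), or from Theorem 1(ii) if that value is below $b_0$.

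(b) Here $\beta=\zeta/(\zeta+d_0)$. Let $\epsilon=1/(2N+2\sqrt{NL})\le1/(4N)$ and $\beta_c=(1-\epsilon)^2$. Then $\beta_c\ge\max\{49/64,\,1-1/N\}$. Since $\epsilon\sqrt{NL}=\frac12-N\epsilon$, expansion gives
$$
L(M+N\beta_c)=\big(L-N\epsilon+\tfrac12\big)^2=\big(m+N\sqrt{\beta_c}+\tfrac12\big)^2 .
$$
So $\Psi(\beta_c)=3/4$ by (5). If $\beta<\beta_c$, then $a^*<3/4$ by (15). If $\beta\ge\beta_c$, every term in the definition of $a^*$ is at least $3/4$. ∎

## E Proof of Theorem 2

The lower bound follows from Theorem 1. Suppose that along a sequence of markets $C^*/U^*\to r$ and $\mathbb S^{\rm NE}/U^*\to a^*(b)-br$ for some $b$. This limit is at most $\Phi(r)$ by definition. It is at least $\Phi(r)$ because every valid inequality passes to the limit. So it suffices to find such a sequence for each $r$.

**Step 1. The Range $r\ge r_1$.** As $b$ runs over $(0,1]$, the number $t$ in Theorem 1(iii) runs over $(0,r_1]$. The market (14) meets the bound for $b$ with equality. It has $r=n(1-t)/(n+t)$, which runs over $[r_1,1)$. Its welfare ratio is $t=n(1-r)/(n+r)$, which proves (7). Since $\Phi$ is nonincreasing, it is positive on $(0,1)$.

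**Step 2. The Range $r<r_1$.** For $b\ge1$, we have $\beta=bn/N\ge1-1/N$. Let $(x,y,z)$ be the minimizer for $\Psi(\beta)$ from Appendix B. It depends continuously on $b$. By (13), the markets $\mathcal E_\ell(N;x,y,z)$ form a suitable sequence as $\ell\to\infty$, with limiting ratio
$$
r(b)=\frac{n(1-x)z}{1-z}.
$$
Equation (4) gives $\tau\le\beta+1/N$, so $z\to0$ and $r(b)\to0$ as $b\to\infty$. By continuity, this covers every $r\in(0,r(1)]$.

At $b=1$, the last term in (13) vanishes for every $\ell$, and the minimizer is $(r_1,0,(1-r_1)/N)$. For $\ell=1$ this is the market (14), with $C^*/U^*=r_1$. As $\ell$ runs over $[1,\infty)$, the ratio $C^*/U^*$ covers $(r(1),r_1]$. ∎

## F Proof of Proposition 1

If $Q<N\kappa$, some supplier has $s_j\le Q/N<\kappa$. By (3),
$$
C_j'(s_j)\ge\frac{A}{A+s_j}\ge\frac{A}{A+Q/N},
$$
which gives the bound. If every supplier produces $Q/N>0$, then (3) holds with equality for each of them, and so does the bound.

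For $M\ge2$, give every consumer a linear utility of slope $u(1/M)$, and every supplier a linear cost of slope $\varepsilon\in(0,A]$. By Lemma 1, $x_i=1/M$ and $s_j=\kappa$ form an equilibrium allocation at price $1$. Its Lerner index is $1-\varepsilon$. ∎
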